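\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\def\cN{\mathcal N}\def\cS{\mathcal S}\def\cA{\mathcal A}\def\cB{\mathcal B}
\def\cE{\mathcal E}\def\cI{\mathcal I}\def\cK{\mathcal K}\def\cM{\mathcal M}
\def\cT{\mathcal T}\def\cR{\mathcal R}
\def\bO{\mathbf O}\def\bU{\mathbf U}\def\bV{\mathbf V}\def\bP{\mathbf P}
\def\pf#1{\medskip\noindent\emph{#1:} }
\def\done{\hfill$\Box$\medskip}

\begin{document}
\title{A Staged Omnidirectional Relay Scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A staged relay scheme is introduced for the all-source all-cast problem in
discrete memoryless networks. Its achievable region, which uses independent
inputs, contains both Xie's greedy omnidirectional relay region and the noisy
network coding region, and exceeds both by an unbounded factor on a family of
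binary networks. The region meets the cut-set bound for every strongly connected
network of independent, physically degraded broadcast channels. Versions for
full-duplex and half-duplex additive white Gaussian noise (AWGN) networks are
also derived.
\end{abstract}

\section{Introduction}

In the all-source all-cast problem, each node of a network has a message that
every other node must decode. Xie \cite{xie09} treated it with a greedy form of
the omnidirectional relay strategy \cite{xie08}, which extends
decode-and-forward \cite{covelg79} to many sources. His theorem credits each cut
with the information that reaches the best single receiver behind it. What the
other receivers hear is not counted.

Noisy network coding \cite{nnc} (see also \cite{yas,hou}) does count these
receivers, through compressed versions of their outputs. However, it pays for
describing their noise, and its condition must hold at the worst receiver behind
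each cut. Decoding and compression have been combined in
\cite{hou,wuxie,lee,ram}, mainly for one source, and \cite{ddf} extends partial
decoding to general single-source networks. Multi-source decode-and-forward with
fixed encoding delays is studied in \cite{pon}, which brings out the difficulty
of making the delays causal at all nodes at once. The cut-set bound is known to
be tight for multicast in deterministic networks without interference
\cite{rat}, in linear deterministic networks \cite{adt,nnc}, and in
single-source networks that are degraded along one common order of the nodes
\cite{gun}.

Here we prove a region that contains those of \cite{xie09} and \cite{nnc}, and
goes beyond them in two ways. First, the worst receiver in noisy network coding
can be replaced by the best one. Second, a cut can use a different receiver for
each transmitter, with no charge for noise. This yields the all-cast capacity
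region of every strongly connected network of independent, physically degraded
broadcast channels. Cycles are allowed, and each channel may have its own order
of degradation. To our knowledge this capacity result is new. As in
\cite{xie09,nnc}, the inputs are independent given a time-sharing variable, so
for general channels we do not claim to contain schemes that use correlated
inputs.

The proof reduces the network problem to a variant of the omniscience problem of
Csisz\'ar and Narayan \cite{csn}, and it borrows several devices. Sending above
capacity and resolving the ambiguity in later blocks is familiar from feedback
coding \cite{ooi}. Binning with delays and sliding-window decoding come from
\cite{xie08,xie09,pon}, and the staircase arrangement of blocks resembles that
of \cite{has}. The new steps are a recursion that carries an interactive
discussion over the network at no loss, a game whose equilibrium gives causal
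delays, and a slicing argument that pools different receivers. The theorem of
\cite{xie09} is not used.

We state the results for discrete networks, then for the two AWGN models, and
give all proofs in Section \ref{proof}.

\section{The Discrete Memoryless Network Model}

The nodes form the set $\cN=\{1,\ldots,n\}$, $n\ge2$, and the channel
$p(y_1,\ldots,y_n|x_1,\ldots,x_n)$ is memoryless with finite alphabets. Node $j$
has an independent uniform message of rate $R_j$. Each of its inputs depends on
this message and on its own past outputs. The vector $R$ is achievable if all
nodes can decode all messages with vanishing error probability, and the capacity
region is the closure of the set of such vectors.

A \emph{cut} is a nonempty proper subset $\cS\subset\cN$, regarded as the
receiving side. We write $X_\cS=(X_i:i\in\cS)$ and $R(\cS)=\sum_{i\in\cS}R_i$,
and logarithms are to base 2. The network is \emph{strongly connected} if
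$p(y_\cS|x_\cN)$ depends on $x_{\cS^c}$ for every cut. Otherwise some node can
only have rate zero.

The greedy region \cite[Thm.~3.1]{xie09} is given, for independent inputs, by
\begin{equation}\label{xie}
R(\cS^c)<\max_{i\in\cS}I(X_{\cS^c};Y_i|X_\cS)\quad\mbox{for every cut }\cS.
\end{equation}
For a distribution $p(q)\prod_ip(x_i|q)p(\hat y_i|x_i,y_i,q)$, let
$$
J_i(\cS)=I(X_{\cS^c};\hat Y_\cS,Y_i|X_\cS,Q)
-I(Y_{\cS^c};\hat Y_{\cS^c}|X_\cN,\hat Y_\cS,Y_i,Q).
$$
The noisy network coding region \cite[Thm.~1]{nnc} is given by
\begin{equation}\label{nnc}
R(\cS^c)<\min_{i\in\cS}J_i(\cS)\quad\mbox{for every cut }\cS.
\end{equation}

\section{A Staged Omnidirectional Relay Scheme}

The nodes first transmit at rates close to the entropies of their inputs, so
that in general nothing can be decoded. They then remove the uncertainty by a
discussion, which the network carries together with further messages. The
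discussion has several stages. In each stage, every node puts forward a variable
that all the others are to learn.

Fix $p(q)\prod_ip(x_i|q)$. Let $O_i=(Q,X_i,Y_i)$ be the observation of node $i$,
and let $O=O_\cN$. For $k=1,\ldots,m$, stage $k$ consists of finite random
variables $U_k=(U_{k,1},\ldots,U_{k,n})$. With $U^k=(U_1,\ldots,U_k)$, their law
given $O$ is
$$
\prod_{k=1}^m\prod_{i=1}^np(u_{k,i}|o_i,u^{k-1}).
$$
A stage is \emph{solo} if at most one of its variables is nonconstant, and
\emph{joint} otherwise. Define
\begin{align*}
\phi_k(\cS,i)&=I(U_k;O|U^{k-1},U_{k,\cS},O_i),\\
\Phi(\cS)&=\sum_{k\ \mathrm{solo}}\min_{i\in\cS}\phi_k(\cS,i)
+\min_{i\in\cS}\sum_{k\ \mathrm{joint}}\phi_k(\cS,i).
\end{align*}
Thus a cut chooses one receiver for each solo stage, and one more for all the
joint stages together.

\begin{theorem}\label{main}
Take any stages as above such that $X_\cN$ is a function of $U^m$. Then $R$ is
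achievable if
\begin{equation}\label{region}
R(\cS^c)<H(X_{\cS^c}|Q)-\Phi(\cS)\quad\mbox{for every cut }\cS.
\end{equation}
\end{theorem}

A single joint stage already covers both earlier regions.

\begin{theorem}\label{best}
For any $p(q)\prod_ip(x_i|q)p(\hat y_i|x_i,y_i,q)$, the vector $R$ is achievable
if
$$
R(\cS^c)<\max_{i\in\cS}J_i(\cS)\quad\mbox{for every cut }\cS.
$$
\end{theorem}

This is \eqref{nnc} with the minimum replaced by a maximum. Constant $\hat Y_i$
give \eqref{xie}, and $Q$ then gives its periodic versions
\cite[Thms.~3.2, 3.3]{xie09}.

Solo stages move the maximum inside the sum over transmitters. To combine the
two effects, suppose that the channel is a product of independent components
$k=0,\ldots,K$, with inputs $X_j^{(k)}$ and outputs $Y_i^{(k)}$. These may be
frequency bands, or the slots of a period. Any component may be absent, so every
network has this form.

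\begin{theorem}\label{par}
Take all inputs $X_j^{(k)}$ independent, and let $J_i^{(0)}$ be $J_i$ computed
for component $0$ with constant $Q$. Then $R$ is achievable if, for every cut,
$$
R(\cS^c)<\max_{i\in\cS}J_i^{(0)}(\cS)+\sum_{k=1}^K\sum_{j\in\cS^c}\max_{i\in\cS}
I\big(X_j^{(k)};Y_i^{(k)}\big|X_i^{(k)},X_1^{(k)},\ldots,X_{j-1}^{(k)}\big).
$$
The nodes may be numbered differently in each component.
\end{theorem}

We next describe networks for which this is optimal. Component $k$ is a
\emph{degraded broadcast channel} if only one node $j_k$ has an input $X^{(k)}$,
and the transition law factors as a Markov chain
$$
X^{(k)}\to Y^{(k)}_{\pi(1)}\to\cdots\to Y^{(k)}_{\pi(n)}
$$
for some ordering $\pi$, which may depend on $k$. Nodes that do not hear the
channel have constant outputs.

We also allow one component with interference. Component $0$ is a
\emph{degraded linear medium} if its inputs form a vector $X^{(0)}$ over a
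finite field, and node $i$ receives $G_iX^{(0)}$ and $W_i=F_iX^{(0)}+Z_i$. Here
$G_i,F_i$ are matrices, the noise $Z_\cN$ is independent of the inputs, and the
$W_i$ are physically degraded in the sense above. Let $C_0(\cS)$ be
$I(X^{(0)}_{\cS^c};Y^{(0)}_\cS|X^{(0)}_\cS)$ for uniform $X^{(0)}$, or zero if
the component is absent.

\begin{theorem}\label{cap}
Let a strongly connected network be a product of degraded broadcast channels
$k=1,\ldots,K$ and at most one degraded linear medium. Its capacity region is
the set of $R\ge0$ such that, for some laws of $X^{(1)},\ldots,X^{(K)}$,
\begin{equation}\label{capeq}
R(\cS^c)\le C_0(\cS)+\sum_{k:\,j_k\in\cS^c}\max_{i\in\cS}I(X^{(k)};Y_i^{(k)})
\quad\mbox{for every cut }\cS.
\end{equation}
\end{theorem}

To measure the gain, take nodes $a_1,\ldots,a_M,b_1,\ldots,b_M$, $M\ge2$, each
with one binary input. The input of $a_k$ reaches $a_{k+1}$ without noise (for
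$k<M$), and reaches $b_k$ through a binary symmetric channel of capacity $1/M$.
The input of $b_k$ reaches $b_{k+1}$ without noise, where $b_{M+1}=b_1$, and
that of $b_M$ also reaches $a_1$. The links do not interfere, and their noises
are independent.

\begin{theorem}\label{sep}
In this network, the largest rate of $a_1$ in the capacity region is $1$, and
Theorem \ref{main} approaches it. The rate of $a_1$ is at most $1/M$ under
\eqref{xie}, and is $O(M^{-1/2})$ under \eqref{nnc}. If each broadcast channel
is turned into bit pipes by superposition coding, with network coding over the
pipes, the rate is at most $0.59+O(1/M)$.
\end{theorem}

\section{AWGN Networks in Full-Duplex Mode}

Let $Y_i=\sum_{j\ne i}g_{j,i}X_j+Z_i$, where the $Z_i$ are independent
circularly symmetric complex Gaussian noises of variance $N$, and node $j$ has
average power at most $P_j>0$. Choose $\alpha_1,\ldots,\alpha_n\in[0,1)$. Let
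$G_\cS=(g_{j,l}\sqrt{P_j/N})_{l\in\cS,\,j\in\cS^c}$. For $i\in\cS$, let
$D_{\cS,i}$ be the diagonal matrix indexed by $\cS$, with entry $1$ at $i$ and
entry $\alpha_l$ at each $l\ne i$.

\begin{theorem}\label{full}
In the full-duplex network, $R$ is achievable if, for every cut,
$$
R(\cS^c)<\max_{i\in\cS}\log\det\big(I+G_\cS^\dagger D_{\cS,i}G_\cS\big)
+\sum_{j\in\cS^c}\log(1-\alpha_j).
$$
\end{theorem}

Setting every $\alpha_j=0$ gives \cite[Thm.~4.1]{xie09}. Take a boundary point
of that region at which exactly one cut $\cS$ is tight, and suppose that $G_\cS$
has at least two nonzero rows. Let $\alpha_j$ be small and positive on $\cS$,
and zero elsewhere. The bound for $\cS$ strictly increases and the other cuts
stay slack, so the point satisfies all the new inequalities strictly.

\section{AWGN Networks in Half-Duplex Mode}

Now fix a periodic schedule with phases $k=1,\ldots,K$. Phase $k$ takes the
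fraction $\tau_k$ of the period. In it, the nodes of $\cT_k$ transmit, and each
node $i\in\cR_k=\cN\setminus\cT_k$ receives $\sum_{j\in\cT_k}g_{j,i}X_j+Z_i$.
The power of a node is averaged over the slots in which it transmits. Write
$s_{j,i}=|g_{j,i}|^2P_j/N$, and let an empty maximum be zero.

\begin{theorem}\label{half}
Choose any set $\cK$ of phases. In the half-duplex network, $R$ is achievable
if, for every cut,
\begin{align*}
R(\cS^c)<{}&\sum_{k\in\cK}\tau_k\sum_{j\in\cS^c\cap\cT_k}\max_{i\in\cS\cap\cR_k}
\log\Big(1+\frac{s_{j,i}}{1+\sum_{l\in\cT_k,\,l>j}s_{l,i}}\Big)\\
&+\max_{i\in\cS}\sum_{k\notin\cK:\,i\in\cR_k}\tau_k
\log\Big(1+\sum_{j\in\cS^c\cap\cT_k}s_{j,i}\Big).
\end{align*}
\end{theorem}

The choice $\cK=\emptyset$ gives \cite[Thm.~5.1]{xie09}. When the nodes take
turns, so that $\cT_j=\{j\}$, putting every phase in $\cK$ improves the bound
$$
\max_{i\in\cS}\sum_{j\in\cS^c}\tau_j\log(1+s_{j,i})
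\qquad\mbox{to}\qquad
\sum_{j\in\cS^c}\tau_j\max_{i\in\cS}\log(1+s_{j,i}).
$$

\section{Proofs of the Theorems}\label{proof}

We begin with a source coding problem. Let $O_1,\ldots,O_n$ be any finite random
variables, and let $F$ be a function of $O=O_\cN$. There are $L$ independent
copies of $O$, and node $i$ sees the copies of $O_i$. The nodes share randomness
and talk in rounds. In a round, each node announces to everyone a function of
what it has seen and heard so far.

Call $r\ge0$ \emph{sufficient for $F$} if, for every $\epsilon>0$, there is a
number $B$, independent of $L$, with the following property. In $B$ rounds, with
node $i$ announcing at most $L(r_i+\epsilon)/B$ bits per round, all nodes can
recover the $L$ copies of $F$ with error probability tending to zero as
$L\to\infty$. If $\ell r$ is sufficient for blocks of $\ell$ copies, then $r$ is
sufficient for the original source.

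Each construction below has a number of steps that does not grow with $L$. We
may therefore suppress rounding to integers. We may also bound the error
probability of each step with the true results of earlier steps supplied to it.

Lemma \ref{reduce} turns sufficient rates into network codes. Lemmas
\ref{game}--\ref{solo} then construct sufficient rates.

\begin{lemma}\label{reduce}
Let the network be strongly connected, and let $O_i=(Q,X_i,Y_i)$ under
$p(q)\prod_ip(x_i|q)$. If $r$ is sufficient for $X_\cN$ and
$R_j+r_j<H(X_j|Q)$ for all $j$, then $R$ is achievable.
\end{lemma}

\pf{Proof}
Say that $j$ reaches $i$ if $j$ can send reliably to $i$ at some positive rate,
with the help of the other nodes. This relation is reflexive and transitive. We
first show that it holds for all pairs. If not, there is a cut $\cS$ whose nodes
reach each other and are reached by no outside node. By strong connectivity,
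changing one coordinate at a time gives two input vectors that differ only at
some $j\in\cS^c$ and induce different laws of $Y_\cS$. With the other inputs
fixed, $j$ has a channel of positive capacity to $Y_\cS$. The nodes of $\cS$ can
forward their outputs to one of their number in time proportional to the block
length. So $j$ reaches that node, a contradiction.

Say that a vector $v$ is \emph{delivered in time $t$} if codes with shared
randomness carry $Lv_j$ bits from each node $j$ to all nodes in $Lt+o(L)$
channel uses, with error probability tending to zero uniformly over the
messages. Choose $\epsilon>0$ so that $u_j=r_j+\epsilon$ satisfies
$R_j+u_j<H(X_j|Q)$, and let $B$ be the number of rounds for this $\epsilon$. By
the first paragraph, $u$ is delivered in some finite time $t_0$. We show by
induction that $kR+u$ is delivered in time $k+t_0$.

Suppose that node $j$ holds $L((k+1)R_j+u_j)$ bits. Draw a shared i.i.d.\
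sequence of $L$ values of $Q$. For each $j$, draw $2^{L(R_j+u_j)}$ codewords of
length $L$, with independent symbols from $p(x_j|q)$. Node $j$ sends the
codeword indexed by its first $L(R_j+u_j)$ bits. Whatever the messages are, the
nodes now hold $L$ independent copies of $O$.

Next, the nodes run the $B$-round discussion. Each round is carried by one use
of the code for $kR+u$, with $L/B$ in place of $L$ and with fresh randomness.
This code has room for the $Lu_j/B$ announced bits and for $LkR_j/B$ of the
remaining message bits. After $B$ rounds, every node has all the remaining bits
and all the transmitted codewords. Since $R_j+u_j<H(X_j|Q)$, a transmitted
codeword determines its index with probability tending to one. The time used is
$L+B\cdot(L/B)(k+t_0)+o(L)$, which completes the induction.

For uniform messages, the shared randomness can be fixed by averaging. The rates
obtained approach $R$ as $k\to\infty$. Since the hypothesis is strict, we may
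start from a slightly larger vector and achieve $R$ itself.
\done

\begin{lemma}\label{game}
Let $V_i$ be a function of $O_i$ for each $i$. Then $r\ge0$ is sufficient for
$V_\cN$ if
$$
r(\cS^c)>\min_{d\in\cS}H(V_\cN|V_\cS,O_d)\quad\mbox{for every cut }\cS.
$$
\end{lemma}

\pf{Proof}
Node $d$ will relay the blocks of $V_j$ with a fixed delay $\lambda_{d,j}$. We
obtain the delays from a game.

\emph{Step 1: the game.} For $\cA\subseteq\cN\setminus\{d\}$, put
$$
h_d(\cA)=H(V_\cA|V_{\cA^c},O_d)+\eta|\cA|.
$$
Here $\eta>0$ is so small that every cut $\cS$ contains a node $d$ with
$h_d(\cS^c)<r(\cS^c)$. The function $h_d$ is increasing and supermodular, and
$h_d(\emptyset)=0$.

Let $\Lambda=4^{n^2}+1$. Player $d$ chooses
$(\lambda_{d,j})_{j\in\cN}\in[0,\Lambda]^n$ with $\lambda_{d,d}=0$. Put
$$
\delta_{d,i}=\max_j(\lambda_{d,j}-\lambda_{i,j}),
$$
and let $\cM_{d,i}$ be the set of maximizing $j$. Note that $\delta_{d,d}=0$,
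$\delta_{d,i}\ge\lambda_{d,i}$, and $\delta_{d,l}\le\delta_{d,i}+\delta_{i,l}$.
The cost of player $d$ is
$$
\Psi_d=\sum_ir_i\max\{\delta_{d,i},1\}
-\int_0^\infty h_d(\{j:\lambda_{d,j}>c\})\,dc .
$$
The integral is the Lov\'asz extension of a supermodular function, so it is
continuous and concave \cite{lov}. Thus the strategy sets are compact and
convex, and each cost is jointly continuous and convex in the player's own
strategy. Every such game has a Nash equilibrium \cite[Thm.~1]{ros}. Fix one.

\emph{Step 2: all delays are below $\Lambda$.} There are at most $2n^2$ numbers
$\lambda_{d,j}$ and $\delta_{d,i}$. Hence, for some $a=2^s$ with
$0\le s\le2n^2$, none of them lies in $(a,2a]$. The relation
$\delta_{d,i}\le a$ is then reflexive and transitive. Let $\cS$ be a smallest
set of the form $\{i:\delta_{d,i}\le a\}$. For every $d\in\cS$,
$$
\delta_{d,i}\le a\ \ (i\in\cS),\qquad \delta_{d,i}>2a\ \ (i\notin\cS).
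$$

Suppose that $\cS\ne\cN$. Choose $d\in\cS$ with $h_d(\cS^c)<r(\cS^c)$, and let
$\cA=\{j:\lambda_{d,j}>a\}$. Then $\cA\subseteq\cS^c$, because
$\lambda_{d,j}\le\delta_{d,j}$. Also $\cM_{d,i}\subseteq\cA$ for $i\notin\cS$,
because every $j\in\cM_{d,i}$ has $\lambda_{d,j}\ge\delta_{d,i}>2a$. Lower all
$\lambda_{d,j}$, $j\in\cA$, by a small $t>0$. The sum in $\Psi_d$ falls by at
least $t\,r(\cS^c)$, while the integral falls by
$t\,h_d(\cA)\le t\,h_d(\cS^c)$. So $\Psi_d$ decreases, which is impossible at an
equilibrium. Hence $\cS=\cN$, and all delays are at most $a<\Lambda$.

\emph{Step 3: the decoding inequalities.} Fix $d$ and a nonempty
$\cA\subseteq\cN\setminus\{d\}$. For each distinct value $c$ among the delays of
$d$, let
$$
\cA_c=\{j\in\cA:\lambda_{d,j}=c\},\qquad \cE_c=\{j:\lambda_{d,j}\le c\}.
$$
Let $\cI$ be the set of $i$ with $\delta_{d,i}\ge1$ and
$\cM_{d,i}\cap\cA\ne\emptyset$. By Step 2, player $d$ may raise all
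$\lambda_{d,j}$, $j\in\cA$, by a small $t>0$. The sum in $\Psi_d$ then grows by
$t\,r(\cI)$, and the integral by
$t\sum_c[h_d(\cA_c\cup(\cN\setminus\cE_c))-h_d(\cN\setminus\cE_c)]$. Since
$\Psi_d$ cannot decrease, the chain rule gives
\begin{equation}\label{dec}
r(\cI)\ge\sum_cH(V_{\cA_c}|V_{\cE_c\setminus\cA_c},O_d)+\eta .
\end{equation}

All these sets are determined by the signs of finitely many affine functions of
the delays, with integer coefficients. So some nonnegative rational delays, with
$\lambda_{d,d}=0$, give the same sets. Multiplying them by a common denominator
relabels the values $c$ and can only enlarge $\cI$. We may therefore assume that
the delays are integers and that \eqref{dec} holds for all $d$ and $\cA$.

\emph{Step 4: the protocol.} Split the source into blocks $t=1,\ldots,T$ of
length $\ell=L/T$, and write $V_j[t]$ for block $t$ of $V_j$. Blocks with other
indices are simulated from the shared randomness and are known to all. Let
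$F_i[b]$ be an $\ell r_i$-bit random bin index of the tuple
$$
\big(V_j[b-\lambda_{i,j}]:j\in\cN\big),
$$
with an independent uniform binning for each $(i,b)$. For $b\le0$, everyone can
compute it. For $1\le b\le B=T+\max_{d,j}\lambda_{d,j}$, node $i$ announces it
in round $b$.

We claim that, before round $b$, node $d$ knows $V_j[t]$ for all $j$ and all
$t\le b-\lambda_{d,j}$. This makes the announcements possible, and for $b=B$ it
says that everything has been recovered. The claim is trivial for $b\le0$. Given
it for $b-1$, node $d$ must find the blocks $V_j[b-\lambda_{d,j}]$, $j\ne d$.

For each $i$ with $\delta_{d,i}\ge1$, node $d$ already has
$F_i[b-\delta_{d,i}]$. The $j$th argument of this index is the wanted block of
$V_j$ if $j\in\cM_{d,i}$, and is an earlier, known block otherwise. Node $d$
looks for the unique candidate that matches these indices and makes
$(V_{\cE_c}[b-c],O_d[b-c])$ jointly typical for every value $c$ of its delays.
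Each block in these tests is either wanted or known.

The true candidate passes with probability tending to one. For a small enough
typicality parameter, the number of typical candidates that are wrong exactly on
$\cA$ is at most
$$
2^{\ell\left(\sum_cH(V_{\cA_c}|V_{\cE_c\setminus\cA_c},O_d)+\eta/2\right)}.
$$
Each of them changes the argument of the index from every $i\in\cI$, so it
matches with probability $2^{-\ell r(\cI)}$. By \eqref{dec}, the error
probability tends to zero, and the claim follows. Finally,
$\ell r_i\le L(r_i+\epsilon)/B$ when $T$ is a large enough constant.
\done

In the next two lemmas the stages are \emph{deterministic}: each $U_{k,i}$ is a
function of $(O_i,U^{k-1})$. In that case
$\phi_k(\cS,i)=H(U_k|U^{k-1},U_{k,\cS},O_i)$.

\begin{lemma}\label{stair}
For deterministic stages, $r$ is sufficient for $U^m$ if
$r(\cS^c)>\min_{d\in\cS}\sum_{k=1}^m\phi_k(\cS,d)$ for every cut.
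\end{lemma}

\pf{Proof}
Build a new source from $m$ independent copies of the old one. In copy $k$, node
$i$ observes $(O_i,U^{k-1})$. Let $V_i$ list the variables $U_{k,i}$ of copy
$k$, for $k=1,\ldots,m$. By independence, the conditional entropy in Lemma
\ref{game} equals $\sum_k\phi_k(\cS,d)$. So $r$ is sufficient for $V_\cN$.

Split the old source into $T$ blocks, again simulating blocks with other
indices. Run the protocol for $V_\cN$ a total of $T+m-1$ times. In run $t$, let
block $t-k+1$ serve as copy $k$. The stages before $k$ of this block were
learned in earlier runs, so the nodes have the required observations. At the
end, every stage of every block is known. The rates grow by the factor
$(T+m-1)/T$, which tends to one.
\done

\begin{lemma}\label{solo}
For deterministic stages, $r$ is sufficient for $U^m$ if $r(\cS^c)>\Phi(\cS)$
for every cut.
\end{lemma}

\pf{Proof}
Use boldface for blocks of $\ell$ independent copies. We define new
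deterministic stages for the source $\bO$, so that $\bU^k$ is exactly
recoverable from the new stages that replace stages $1,\ldots,k$. A joint stage
is replaced by $\bU_k$. Its term in Lemma \ref{stair} is at most
$\ell\phi_k(\cS,d)$.

Consider a solo stage $k$, whose only possibly nonconstant variable is
$V=U_{k,j}$. Let $e_i=H(V|U^{k-1},O_i)$. List the nodes as
$\pi_1=j,\pi_2,\ldots,\pi_n$ in nondecreasing order of $e_i$. For
$0<\epsilon<1$, put $\beta_1=0$ and
$\beta_s=\lceil\ell(e_{\pi_s}+\epsilon)\rceil$ for $s\ge2$. By random binning
\cite{sw}, for large $\ell$ there is a map $f$ into strings of $\beta_n$ bits
with the following property. Each node $\pi_s$ can estimate $\bV$, with error
probability at most $\epsilon$, from $\bO_{\pi_s}$, $\bU^{k-1}$ and the first
$\beta_s$ bits of $f(\bV)$. The estimate of $\pi_1$ is $\bV$ itself.

Replace stage $k$ by $n$ substages. In substage $s<n$, only
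$\pi_1,\ldots,\pi_s$ are active. Each of them applies $f$ to its estimate and
puts forward bits $\beta_s+1,\ldots,\beta_{s+1}$. In substage $n$, all nodes are
active and put forward their estimates. Node $\pi_1$ always puts forward true
values. Hence $\pi_s$ has the bits that it needs by substage $s$, and the last
substage contains $\bV$.

In each substage, all active nodes put forward the same value with probability
at least $1-n\epsilon$, and the alphabets have size $2^{O(\ell)}$. If $\cS$
contains an active node, Fano's inequality bounds the term of the substage by
$1+O(\epsilon\ell)$. Otherwise the term is at most
$\beta_{s+1}-\beta_s+1+O(\epsilon\ell)$. Let $\pi_{s^*}$ be the first node of
$\cS$ in the list. The differences for $s<s^*$ add up to
$$
\beta_{s^*}\le\ell\Big(\min_{i\in\cS}\phi_k(\cS,i)+\epsilon\Big)+1 .
$$
These bounds hold for every $d\in\cS$, so we may take the $d$ that is best for
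the joint stages. The sum of all terms is then at most
$\ell(\Phi(\cS)+O(\epsilon))+O(1)$. This is below $\ell r(\cS^c)$ for small
$\epsilon$ and large $\ell$. By Lemma \ref{stair}, $\ell r$ is sufficient for
$\bU^m$.
\done

\pf{Proof of Theorem \ref{main}}
For $i\in\cS$, the chain rule and the form of the stage law give
$$
\phi_k(\cS,i)\ge I(U_k;O|U^{k-1},U_{k,\cS},O_\cS)=I(U_k;O|U^{k-1},O_\cS).
$$
Hence $\Phi(\cS)\ge I(U^m;O|O_\cS)\ge H(X_{\cS^c}|O_\cS)$. So \eqref{region}
forces $I(X_{\cS^c};Y_\cS|X_\cS,Q)>0$, and the network is strongly connected.

Put $r_j=H(X_j|Q)-R_j-\epsilon$. For small $\epsilon>0$ we have
$r(\cS^c)>\Phi(\cS)$ for every cut, and in particular $r_j>0$. By Lemma
\ref{reduce}, it remains to show that $r$ is sufficient for $X_\cN$.

We make the stages deterministic with the strong functional representation lemma
\cite[Thm.~1]{sfrl}. For finite random variables $(P,U)$, it provides a finite
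$\Omega$, independent of $P$, such that $U$ can be written as a function of
$(P,\Omega)$ and
$$
I(\Omega;P|U)\le\log(I(P;U)+1)+4 .
$$
Apply it to each block $\bU_{k,i}$ of length $\ell$, with
$\bP_{k,i}=(\bO_i,\bU^{k-1})$. Take the resulting $\Omega_{k,i}$ independent of
each other and of $\bO$, and let $\Omega$ be their collection. Generating the
stages in order reproduces the law of $(\bO,\bU^m)$.

Given $(\bO,\bU^k)$, the variables $\Omega_{l,i}$ are independent. Those with
$l\le k$ have their conditional laws given $(\bP_{l,i},\bU_{l,i})$, and the
others keep their prior laws. Subadditivity of $H(\Omega|\bU^k)$ therefore gives
$$
I(\Omega;\bO|\bU^k)\le\sum_{l\le k}\sum_iI(\Omega_{l,i};\bP_{l,i}|\bU_{l,i})
=O(\log\ell).
$$
Since $\bU_k$ is a function of $(\bO,\Omega)$, it follows that
\begin{align*}
H(\bU_k|\bU^{k-1},\bU_{k,\cS},\bO_i,\Omega)
&\le I(\bU_k,\Omega;\bO|\bU^{k-1},\bU_{k,\cS},\bO_i)\\
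&=\ell\phi_k(\cS,i)+I(\Omega;\bO|\bU^k,\bO_i)\\
&\le\ell\phi_k(\cS,i)+O(\log\ell).
\end{align*}
Now let node $i$ observe $(\bO_i,\Omega)$, with $\Omega$ drawn from the shared
randomness. For this source the stages are deterministic, and solo stages remain
solo. For large $\ell$, Lemma \ref{solo} shows that $\ell r$ is sufficient for
$\bU^m$. Hence $r$ is sufficient for $X_\cN$.
\done

\pf{Proof of Theorems \ref{best} and \ref{par}}
For one stage with $U_{1,i}=(X_i,\hat Y_i)$,
$$
\phi_1(\cS,i)=H(X_{\cS^c}|X_\cS,\hat Y_\cS,Y_i,Q)
+I(Y_{\cS^c};\hat Y_{\cS^c}|X_\cN,\hat Y_\cS,Y_i,Q).
$$
Thus $H(X_{\cS^c}|Q)-\phi_1(\cS,i)=J_i(\cS)$, which proves Theorem \ref{best}.

For Theorem \ref{par}, use this stage for component $0$. Then, for
$k=1,\ldots,K$ and $j=1,\ldots,n$ in order, add a solo stage in which node $j$
puts forward $X_j^{(k)}$. Its term is zero if $j\in\cS$. Otherwise, by
independence, it equals
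$$
H(X_j^{(k)})-I\big(X_j^{(k)};Y_i^{(k)}\big|X_i^{(k)},X_1^{(k)},\ldots,X_{j-1}^{(k)}\big).
$$
Substituting in \eqref{region} gives the result.
\done

\pf{Proof of Theorem \ref{cap}}
The cut-set bound \cite[Thm.~18.4]{ek} states that, for every $R$ in the
capacity region, some joint input law satisfies
$R(\cS^c)\le I(X_{\cS^c};Y_\cS|X_\cS)$ for all cuts. For a product channel, this
is at most the sum of the same quantities over the components. By degradedness,
broadcast channel $k$ contributes $\max_{i\in\cS}I(X^{(k)};Y_i^{(k)})$ if
$j_k\in\cS^c$, and zero otherwise.

For the medium, remove the known contribution of $X_\cS^{(0)}$ from
$Y_\cS^{(0)}$, and call the result $Y'$. The medium contributes at most
$H(Y')-H(Z_\cS)$. This is concave in the law of $X^{(0)}_{\cS^c}$ and invariant
under its translations. So it is largest for the uniform law, where it equals
$C_0(\cS)$. This proves the converse.

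For achievability, apply Theorem \ref{par} with uniform $X^{(0)}$ and
$\hat Y_i=G_iX^{(0)}$. The subtracted term in $J_i^{(0)}$ is zero. If $i$ is the
first node of $\cS$ in the degradation order of the medium, then
$I(X^{(0)};W_\cS|W_i)=0$, and so $J_i^{(0)}(\cS)=C_0(\cS)$. Thus the strict form
of \eqref{capeq} is achievable.

The right side of \eqref{capeq} equals $I(X_{\cS^c};Y_\cS|X_\cS)$ for these
inputs. It is concave in the laws of $X^{(1)},\ldots,X^{(K)}$, and by strong
connectivity it is positive for uniform laws. If $R$ satisfies \eqref{capeq},
then $(1-\epsilon)R$ satisfies it strictly once each law is mixed with weight
$\epsilon$ of the uniform law. So $R$ lies in the capacity region.
\done

\pf{Proof of Theorem \ref{sep}}
Let $\cB=\{b_1,\ldots,b_M\}$, and let $\rho$ be the rate of $a_1$. Theorem
\ref{cap} applies. Every cut that omits $a_1$, other than $\cB$, is entered by a
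noiseless link. With uniform inputs, the cut $\cB$ has value $M\cdot(1/M)=1$. So
$\rho=1$, with the other rates zero, lies in the capacity region. A binary input
allows no more. Under \eqref{xie}, the cut $\cB$ gives $\rho\le1/M$.

Let $W_k$ be the noisy output at $b_k$, and write the crossover probability as
$(1-\theta)/2$ with $\theta>0$. Pinsker's inequality gives
$\theta^2\le(2\ln2)/M$. For \eqref{nnc}, put
$$
\mu_k=I(X_{a_k};\hat Y_{b_k}|X_\cB,Q),\qquad
\nu_k=I(W_k;\hat Y_{b_k}|X_{a_k},X_\cB,Q).
$$
The output of $b_1$ consists of two bits, and all outputs are independent given
the inputs. So the cut $\{b_1\}$ gives $\sum_{k\ge2}\nu_k\le2$. The cut $\cB$
with $i=b_1$ gives $\rho\le1/M+\sum_{k\ge2}\mu_k$.

Given $(X_\cB,Q)$, we have the Markov chain $\hat Y_{b_k}\to W_k\to X_{a_k}$.
The two rows of the channel from $W_k$ to $X_{a_k}$ differ in total variation by
$\theta\,\mathrm{Var}(X_{a_k})/\mathrm{Var}(W_k)\le\theta$. This channel can
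therefore be realized by first erasing $W_k$ with probability $1-\theta$. Hence
$\mu_k\le\theta I(W_k;\hat Y_{b_k}|X_\cB,Q)=\theta(\mu_k+\nu_k)$, and
$$
\rho\le\frac1M+\frac{2\theta}{1-\theta}=O(M^{-1/2}).
$$

Finally, superposition coding at $a_k$, $k<M$, with auxiliary variable $V_k$
gives a common pipe of rate $I(V_k;W_k)\le1/M$, and a private pipe to $a_{k+1}$
of rate $H(X_{a_k}|V_k)$. The cut $\{a_{k+1}\}$ then forces
$I(V_k;X_{a_k})\le1-\rho+1/M$. The binary symmetric channel satisfies
$I(V_k;W_k)\le\theta^2I(V_k;X_{a_k})$ \cite{ag}. So the cut $\cB$ gives
$$
\rho\le\frac1M+(2\ln2)\Big(1-\rho+\frac1M\Big).
$$
The claim follows because $2\ln2/(1+2\ln2)<0.59$.
\done

\pf{Proof of Theorems \ref{full} and \ref{half}}
Take independent Gaussian inputs of variances $P_j$. For Theorem \ref{full},
evaluate Theorem \ref{best} with $\hat Y_j=Y_j+\hat Z_j$, where $\hat Z_j$ is
independent Gaussian noise of variance $N(1-\alpha_j)/\alpha_j$. If
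$\alpha_j=0$, let $\hat Y_j$ be constant. For Theorem \ref{half}, regard a
period as one use of a product channel, and evaluate Theorem \ref{par} with
constant $\hat Y_j$. Each slot of a phase in $\cK$ is a component of its own,
and the remaining slots form component $0$. This gives the stated expressions.
It remains to pass to finite alphabets and to meet the power constraints.

Quantize the inputs toward zero, so that $E|X_j|^2<P_j$. Replace each output by
a finite quantization $[Y_j]$, and each nonconstant $\hat Y_j$ by a finite
quantization of $[Y_j]+\hat Z_j$. Let all quantization errors tend to zero in
mean square. By independence of the inputs, each positive term is an
unconditional mutual information, so it is lower semicontinuous under weak
convergence. The subtracted term is at most
$$
\sum_{j\in\cS^c:\,\alpha_j>0}\log\Big(1+
\frac{E\big|[Y_j]-\sum_{l\ne j}g_{l,j}X_l\big|^2}{E|\hat Z_j|^2}\Big),
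$$
which tends to $-\sum_{j\in\cS^c}\log(1-\alpha_j)$. So the strict inequalities
hold for some finite quantization.

After $k$ steps of the recursion in Lemma \ref{reduce}, the code consists of
$kL+o(L)$ random codeword symbols and $t_0L+o(L)$ other bounded symbols. Add a
silent preamble of length $O(L)$, with a constant independent of $k$, to pay for
the latter. Its cost in rate vanishes as $k\to\infty$. By the law of large
numbers, the power constraints then hold on every initial segment of time, as
required in \cite{xie09}, with probability tending to one. A node that is about
to violate its constraint stays silent, and we count this as an error.
\done

\end{document}
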